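# Sharp Comparison of the Two Gini Correlations for Feature Screening under Independent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract** Gini correlation screening has two versions, according to whether the response or the predictor is replaced by its ranks. We ask how far they can disagree. Let $Y=\alpha+\beta X+\varepsilon$, where $X$ and $\varepsilon$ are independent, continuous and integrable, and $\beta\neq0$. We prove that the ratio of the ranked-response correlation to the ranked-predictor correlation is at least $\pi^2/16$, and that it has no upper bound. The ratio is at least $3\pi^2/32$ for unimodal errors, and at most $2$ if the predictor and the error are both log-concave. All three constants are optimal. In the same model we find the exact worst-case value of the ranked-response correlation at every Gini signal-to-noise ratio. If each marginal regression has this form and the tails are sub-exponential, the two lists of selected variables are nested with high probability, after an explicit change of threshold.

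**Keywords** Gini correlation coefficient; Gini mean difference; variable screening; sharp inequality; unimodality

**2000 MR Subject Classification** 62H20; 60E15; 62J05

## 1 Introduction

When predictors far outnumber observations, a common first step is to keep those with the largest marginal association with the response. Fan and Lv [4] measured this association by the Pearson correlation, and Li et al. [9] used Kendall's $\tau$ to gain robustness. Zhang et al. [16] proposed Gini correlation screening (GCS), based on the coefficient of Schechtman and Yitzhaki [13].

The Gini correlation uses the values of one variable and the ranks of the other. Each predictor therefore receives two scores: $\gamma(X,Y)$, which ranks the response, and $\gamma(Y,X)$, which ranks the predictor. Zhang et al. suggest that the overlap of the two resulting lists is informative, but they do not say how much overlap to expect. The scores agree for elliptical distributions, while in general they can have opposite signs [15]. This leaves a basic question. *In the regression model that motivates GCS, can a predictor be strong according to one score and negligible according to the other?*

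In this paper we show that, with an independent error, this can happen in exactly one direction. For continuous predictors and errors with finite means, the ratio $\gamma(X,Y)/\gamma(Y,X)$ has the following extremes.

| Assumption on the distributions | Infimum | Supremum |
|---|---|---|
| None | $\pi^2/16\approx0.617$ | $\infty$ |
| Unimodal error | $3\pi^2/32\approx0.925$ | $\infty$ |
| Log-concave predictor and error | $3\pi^2/32$ | $2$ |

The bounds hold at every signal strength, and the lower bounds need no second moments. We also determine exactly how small $|\gamma(X,Y)|$ can be at a given signal-to-noise ratio. This converts a lower bound on a regression coefficient into the kind of minimal signal condition that screening theory usually assumes.

Earlier work on the asymmetry of the Gini correlation gives conditions for equality [13, 15] or constructs symmetric substitutes [14]. The closest sharp result we know is that of Rockel [12] on Blest's coefficient. In our terms, it describes the possible pairs of Gini correlations when both marginals are the law of a squared uniform variable and the copula is arbitrary. Here the marginals are free and the dependence is that of a regression. Li et al. [9, Theorem 1] compare Kendall's $\tau$ with the Pearson correlation, with unspecified constants and under a condition on the modes of the error. Our bounds resemble the $0.864$ efficiency bound of Hodges and Lehmann [7], although that bound concerns infinitesimal shifts. We know of no earlier distribution-free bound on the ratio studied here.

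Section 2 states the inequalities, and Section 3 applies them to screening. Section 4 gives examples, one of which shows that independence of the error cannot be weakened to $E(\varepsilon\mid X)=0$. The proofs are in Section 5.

## 2 Comparison of the Two Gini Correlations

### 2.1 Two Gini Correlations

A prime denotes an independent copy, and $\Delta(Z)=E|Z-Z'|$ is the Gini mean difference. Let $X$ and $Y$ have finite means and continuous distribution functions $F$ and $G$. Then

$$\gamma(X,Y)=\frac{\operatorname{cov}(X,G(Y))}{\operatorname{cov}(X,F(X))}=\frac{E[(X-X')\operatorname{sgn}(Y-Y')]}{\Delta(X)},\tag{2.1}$$

and $\gamma(Y,X)$ is obtained by exchanging the variables. The sample version is

$$\widetilde\gamma(X,Y)=\frac{\sum_{i<l}(x_i-x_l)\operatorname{sgn}(y_i-y_l)}{\sum_{i<l}|x_i-x_l|}.$$

### 2.2 The Regression Model

We consider

$$Y=\alpha+\beta X+\varepsilon,\qquad\beta\ne0,\tag{2.2}$$

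where $X$ and $\varepsilon$ are independent and have finite means and continuous distribution functions. Put

$$A=|\beta|\,|X-X'|,\qquad B=|\varepsilon-\varepsilon'|,$$
$$d=EA,\qquad K=E[A\,I(A>B)],\qquad M=E\max(A,B).$$

The signs of $X-X'$ and $\varepsilon-\varepsilon'$ are independent fair signs, independent of $(A,B)$. Averaging over them gives $\Delta(Y)=M$ and

$$\gamma(X,Y)=\operatorname{sgn}(\beta)\frac Kd,\qquad\gamma(Y,X)=\operatorname{sgn}(\beta)\frac dM,\qquad R:=\frac{\gamma(X,Y)}{\gamma(Y,X)}=\frac{KM}{d^2}.\tag{2.3}$$

We say that $\varepsilon-\varepsilon'$ is unimodal if $P(B\le t)$ is concave in $t\ge0$. This holds whenever $\varepsilon$ is unimodal, symmetric or not [6]. It also holds if $\varepsilon$ is a sum of independent unimodal variables, because symmetric unimodal laws are closed under convolution [2].

### 2.3 Theoretical Properties

**Theorem 2.1.** *In model (2.2) the following statements hold.*

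*(i) $R\ge\pi^2/16$.*

*(ii) If $\varepsilon-\varepsilon'$ is unimodal, then $R\ge3\pi^2/32$.*

*(iii) If $\varepsilon$ has a log-concave density and $EX^2<\infty$, then $R\le2\operatorname{var}(X)/\Delta(X)^2$. If $X$ also has a log-concave density, then $R\le2$.*

*(iv) None of these constants can be improved. The constant in (ii) is optimal even among log-concave $X$ and $\varepsilon$. The ratio $R$ is unbounded above, even for normal errors and unimodal predictors.*

Part (iii) helps to interpret a disagreement. With a log-concave error, $|\gamma(X,Y)|$ can be much larger than $|\gamma(Y,X)|$ only if the standard deviation of the predictor is much larger than its Gini mean difference.

Next define the Gini signal-to-noise ratio $r=|\beta|\Delta(X)/\Delta(\varepsilon)$. For $0<\theta\le\pi/2$ and integers $1\le j\le\pi/\theta$, put

$$e_j(\theta)=\frac12\Big\{j(1-\cos\theta)+\sin\theta\cot\frac{j\theta}2\Big\},\qquad e(\theta)=e_{\lfloor\pi/\theta\rfloor}(\theta),$$

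$$\Psi(r)=\sup_{0<\theta\le\pi/2}\Big\{e(\theta)-\frac{1-\cos\theta}{2r}\Big\}.$$

**Theorem 2.2.** *For every $r>0$, the infimum of $|\gamma(X,Y)|$ over all models (2.2) with signal-to-noise ratio $r$ equals $\Psi(r)$. In particular,*

$$\Psi(r)=1-\frac1{2r}\quad(r\ge1),\qquad\Psi(r)=\frac1r\sin^2\frac{\pi r}4\quad\Big(r=\frac2k,\ k=2,3,\dots\Big).$$

Since $\Psi$ is nondecreasing, it follows that $\Psi(r)\sim\pi^2r/16$ as $r\to0$.

The two theorems give the extreme ratios and the worst case at a given $r$. We do not determine the whole region of attainable pairs $(\gamma(X,Y),\gamma(Y,X))$.

## 3 Consequences for Screening

Given $n\ge2$ independent observations of $(Y,X_1,\dots,X_p)$, define the two lists

$$\widetilde{\mathcal U}(a)=\{j:|\widetilde\gamma(Y,X_j)|\ge a\},\qquad\widetilde{\mathcal V}(a)=\{j:|\widetilde\gamma(X_j,Y)|\ge a\}.$$

Up to the scale of the thresholds, these are the lists of [16] for predictors standardized to unit sample Gini mean difference. We use the following conditions.

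**C1.** For every $j$, $Y=b_jX_j+\varepsilon_j$, where $X_j$ and $\varepsilon_j$ are independent and have finite means and continuous distribution functions.

**C2.** For a constant $L$, $E\exp\{|Z-Z'|/(L\Delta(Z))\}\le2$ for $Z=X_1,\dots,X_p$.

**C3.** The inequality in (C2) also holds for $Z=Y$.

Consider the linear model $Y=\sum_j\beta_jX_j+\varepsilon$, with continuous integrable variables and $\varepsilon$ independent of the predictors. Condition (C1) holds if the predictors are mutually independent. It also holds if they are jointly normal, with any correlation matrix. It need not hold for other dependent designs.

**Theorem 3.1.** *There is a constant $c>0$, depending only on $L$, such that the following holds for $0<\eta\le1$.*

*(i) Under (C1)–(C3), with probability at least $1-8p\exp(-cn\eta^2)$,*

$$\widetilde{\mathcal U}(a)\subset\widetilde{\mathcal V}\Big(\frac{\pi^2}{16}a-2\eta\Big)\quad\text{for all }a>0.$$

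*If every $\varepsilon_j-\varepsilon_j'$ is unimodal, $\pi^2/16$ can be replaced by $3\pi^2/32$. If all $X_j$ and $\varepsilon_j$ have log-concave densities, then on the same event also $\widetilde{\mathcal V}(a)\subset\widetilde{\mathcal U}(a/2-2\eta)$.*

*(ii) Suppose that (C2) holds, and that (C1) holds for $h(Y)$ in place of $Y$, where $h$ is an unknown strictly monotone function. Put $r_j=|b_j|\Delta(X_j)/\Delta(\varepsilon_j)$. With probability at least $1-4p\exp(-cn\eta^2)$,*

$$\{j:r_j\ge r\}\subset\widetilde{\mathcal V}(\Psi(r)-\eta)\quad\text{for all }r>0.$$

For $0<\kappa<1/2$, part (ii) gives sure screening of signals $r_j\ge n^{-\kappa}$ when $\log p=o(n^{1-2\kappa})$. It assumes nothing about the shape of the errors, and nothing about their tails beyond a finite mean.

## 4 Examples

The values below are computed from exact formulas.

**Example 1** (weak signals). Suppose that $EX^2<\infty$ and that $\varepsilon$ has a square-integrable density $g$. The density of $\varepsilon-\varepsilon'$ is continuous and has its maximum $\int g^2$ at zero. Thus $P(B\le t)/t$ is bounded by $2\int g^2$ and tends to this value as $t\downarrow0$. Dominated convergence in (2.3) gives

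$$\lim_{\beta\to0}R=\frac{4\operatorname{var}(X)}{\Delta(X)^2}\cdot\Delta(\varepsilon)\int g^2.\tag{4.1}$$

The first factor is $3$, $\pi$ and $4$ for uniform, normal and exponential predictors. The second is $\pi^2/32$ for the cosine density $\frac12\cos x$ on $[-\pi/2,\pi/2]$, $1/\pi$ for normal errors and $1/2$ for exponential errors.

**Table 1.** The Limit (4.1)

| Predictor | Cosine error | Normal error | Exponential error |
|---|---|---|---|
| Uniform | $3\pi^2/32$ | $3/\pi$ | $3/2$ |
| Normal | $\pi^3/32$ | $1$ | $\pi/2$ |
| Exponential | $\pi^2/8$ | $4/\pi$ | $2$ |

**Example 2** (nearly discrete variables). Let $\xi$ be Bernoulli$(1/2)$, let $U_1,U_2$ be uniform on $[0,1]$, and let $N\in\{1,\dots,k\}$ satisfy $P(N\le i)=\sin^2(i\pi/2k)$, where $k\ge2$. Take these variables independent, and put

$$X=(1-3\eta)\xi+\eta U_1,\qquad\varepsilon=N+\eta U_2,\qquad Y=X+\varepsilon.$$

Here $\Delta(N)=k/4$ and $Q:=P(N=N')=\frac k2\sin^2\frac\pi{2k}$. As $\eta\downarrow0$, we have $d\to1/2$, $K\to Q/2$ and $M\to\Delta(N)+Q/2$. Hence

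$$R\to\frac{k^2}4\sin^2\frac\pi{2k}\Big(1+\sin^2\frac\pi{2k}\Big).$$

This equals $0.750$, $0.703$ and $0.627$ for $k=2,3,10$, and tends to $\pi^2/16$. The limit (4.1), which keeps the error density fixed, does not reveal this worst case.

**Example 3** (errors with conditional mean zero). Let $X=U^m$, with $U$ uniform on $[0,1]$, and let $Y=XW$. Here $W$ is independent of $X$. It equals $-\delta$ with probability $1-\delta$, and $(1+\delta-\delta^2)/\delta$ with probability $\delta$. Then $E(Y\mid X)=X$.

We have $\Delta(Y)\le2E|Y|\le2(1+2\delta)EX$ and $\Delta(X)/(2EX)=m/(m+2)$. Also, $Y-Y'$ and $X-X'$ have opposite signs when $W=W'=-\delta$. By (2.1),

$$\gamma(Y,X)=\frac{\Delta(X)}{\Delta(Y)}\ge\frac m{(m+2)(1+2\delta)},\qquad\gamma(X,Y)\le1-2(1-\delta)^2.$$

So the two correlations can be arbitrarily close to $1$ and $-1$, although the regression function is linear.

If the positive value of $W$ is changed to $1-\delta$, then $\operatorname{cov}(X,Y)=0$, while the bound on $\gamma(X,Y)$ remains valid. The equivalence of vanishing Pearson and Gini covariances stated in [16, Lemma 2.1] therefore needs further assumptions. We do not use it.

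## 5 Proofs of the Theorems

Absorbing $\beta$ into $X$, we take $\beta=1$ in the proofs of the inequalities. Throughout, $U$ is uniform on $[0,1]$ and independent of the other variables. Define

$$\varphi(t)=E[A\,I(A>t)],\qquad\lambda(t)=E(A-t)_+,$$

so that

$$K=E\varphi(B),\qquad M=E[B+\lambda(B)].\tag{5.1}$$

We shall compare $K$ and $M$ with two functionals of the smoothed error $\varepsilon+sU$. The width is $s=2d$ in general, and $s=3d$ in the unimodal case.

The first lemma uses the nonnegativity of the characteristic function of $X-X'$. This is a classical device; see, for example, [1].

**Lemma 5.1.** *Let $\Pi_\ell$ be the $\ell$-periodic function equal to $x(\ell-x)$ on $[0,\ell]$, and let $\chi(x)=\frac12(1-x)_+(1-3x)$ for $x\ge0$. For all $t,\ell>0$,*

$$E[A\,I(A\le t)]\le\frac t2,\qquad E\Pi_\ell(A)\le\frac{\ell^2}6,\qquad E\chi(A)\ge0.$$

*Proof.* We have $E\cos(\omega A)=|Ee^{i\omega X}|^2\ge0$. The first two claims follow from

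$$x\,I(x\le t)\le\operatorname{dist}(x,2t\mathbb Z)=\frac t2-\frac{4t}{\pi^2}\sum_{m\ge1\text{ odd}}\frac{\cos(m\pi x/t)}{m^2},\qquad x\ge0,$$

$$\Pi_\ell(x)=\frac{\ell^2}6-\frac{\ell^2}{\pi^2}\sum_{m\ge1}\frac{\cos(2m\pi x/\ell)}{m^2}.$$

For the third, integration by parts gives

$$\int_0^\infty\chi(x)\cos(\omega x)\,dx=\frac{2+\cos\omega}{\omega^3}\Big(\omega-\frac{3\sin\omega}{2+\cos\omega}\Big),\qquad\omega>0.$$

The last bracket vanishes at zero and has derivative $(1-\cos\omega)^2/(2+\cos\omega)^2$. The transform is therefore nonnegative, and it is integrable. By Fourier inversion, $\chi$ is a nonnegative mixture of cosines. □

The next lemma rests on the Cauchy–Schwarz argument familiar from the theory of phase transitions [10].

**Lemma 5.2.** *For every $s>0$,*

$$E\Big(1-\frac Bs\Big)_+\cdot E\Big[B+\frac s3\Big(1-\frac Bs\Big)_+^3\Big]\ge\frac{\pi^2}{32}\,s.$$

*Proof.* Let $Z=\varepsilon+sU$. It has density $g(x)=P(x-s<\varepsilon\le x)/s$ and a distribution function $H$. Since $\Delta(Z)=2\int H(1-H)$,

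$$\frac\pi8=\int_0^1\sqrt{u(1-u)}\,du=\int g\sqrt{H(1-H)}\le\Big(\frac{\Delta(Z)}2\int g^2\Big)^{1/2}.$$

By Fubini's theorem, $\int g^2=E(s-B)_+/s^2$. Also,

$$\Delta(Z)=E\max(B,s|U-U'|)=E\Big[B+\frac s3\Big(1-\frac Bs\Big)_+^3\Big].$$

Substituting these two expressions proves the claim. □

**Lemma 5.3.** *Let $s=3d$, $\varphi_0(t)=d(1-t/s)_+$ and $\lambda_0(t)=d(1-t/s)_+^3$. For every $w>0$,*

$$\int_0^w\varphi\ge\int_0^w\varphi_0,\qquad\int_0^w(\varphi+\lambda)\ge\int_0^w(\varphi_0+\lambda_0).$$

*Proof.* The functions $\varphi_0,\lambda_0$ vanish beyond $s$, and $\varphi,\lambda\ge0$. So it suffices to treat $w\le s$. Rescaling $X$, we may assume $w=1\le s$. Then

$$\int_0^1\varphi_0=d-\frac16,\qquad\int_0^1\lambda_0=\frac1{12}\Big(s^2-\frac{(s-1)^4}{s^2}\Big)=d-\frac12+\frac1{3s}-\frac1{12s^2}.\tag{5.2}$$

The first claim follows from Lemma 5.1:

$$\int_0^1\varphi=E[A\min(A,1)]\ge E[A-\Pi_1(A)]\ge d-\frac16.$$

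For the second, write $\int_0^1(\varphi+\lambda)=E\psi(A)$, where $\psi(x)=\frac32x^2$ on $[0,1]$ and $\psi(x)=2x-\frac12$ on $[1,\infty)$. We claim that for $1\le\ell\le3/2$,

$$\psi(x)\ge x-\Pi_1(x)+\tfrac12\{\ell x-\Pi_\ell(x)\},\qquad x\ge0.\tag{5.3}$$

On $[0,1]$ this is an equality. On $[1,\ell]$ the difference of the two sides is $\frac12(x-1)(5-3x)\ge0$. For $x\ge\ell$ the difference is at least

$$(1-\ell/2)x-\tfrac12+\Pi_1(x).$$

This expression is nonnegative at $x=\ell$ by the preceding case, and it is nonnegative for $x\ge2$ because $\ell\le3/2$. It is concave on $[\ell,2]$, so (5.3) follows.

By (5.3) and Lemma 5.1,

$$E\psi(A)\ge d-\frac16+\frac{s^2-(s-\ell)^2}{12}.$$

Comparing with (5.2), we need only choose $\ell$ with $|s-\ell|\le(s-1)^2/s$. For $1\le s\le3/2$ take $\ell=s$. For $3/2\le s\le2$ take $\ell=3/2$, which works because $(s-1)^2/s=s-2+1/s\ge s-3/2$.

Finally let $s\ge2$. Since $\psi(x)=2x-\frac12+\chi(x)$, Lemma 5.1 and (5.2) give

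$$E\psi(A)\ge2d-\frac12\ge2d-\frac23+\frac1{3s}\ge\int_0^1(\varphi_0+\lambda_0).\qquad\square$$

The last lemma is a relative of the discrete Wirtinger inequalities of [5]. Write $Q(N)=P(N=N')$.

**Lemma 5.4.** *For every integrable integer-valued $N$ and every $0<\theta\le\pi/2$,*

$$Q(N)+(1-\cos\theta)\Delta(N)\ge e(\theta).\tag{5.4}$$

*For every $D>0$, equality holds for some $\theta$ and some finitely supported $N$ with $\Delta(N)=D$. One can take $\theta=\pi/2$ if $D\le1/2$, and $\theta=\pi/k$ if $D=k/4$ with $k=2,3,\dots$.*

*Proof.* By truncation, it suffices to prove (5.4) for laws on a fixed finite interval of integers. Take such a law minimizing the left side. Closing a gap in its support would decrease $\Delta$ and preserve $Q$. Hence, after a shift, the support is $\{1,\dots,j\}$.

Put $z_i=2P(N\le i)-1$, so that $z_0=-1$ and $z_j=1$. The left side of (5.4) is

$$J=\frac14\sum_{i=1}^j(z_i-z_{i-1})^2+\frac{1-\cos\theta}2\sum_{i=1}^{j-1}(1-z_i^2).$$

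All $j$ atoms are positive, so $(z_1,\dots,z_{j-1})$ is an unconstrained local minimum of $J$. The critical point equations are

$$z_{i-1}+z_{i+1}=2z_i\cos\theta,\qquad1\le i<j.\tag{5.5}$$

For $j\ge2$, the Hessian is tridiagonal, with diagonal entries $\cos\theta$ and adjacent entries $-1/2$. Its least eigenvalue is $\cos\theta-\cos(\pi/j)$. Thus $j\le\pi/\theta$, and this also holds if $j=1$.

One solution of (5.5) with the required boundary values is

$$z_i=\frac{\sin((i-j/2)\theta)}{\sin(j\theta/2)}.\tag{5.6}$$

A quadratic polynomial takes the same value at all its critical points. Summation by parts at (5.6) shows that this value is

$$J=\tfrac12(j-1)(1-\cos\theta)+\tfrac12(1-z_{j-1})=e_j(\theta).$$

If $(j+1)\theta\le\pi$, then

$$e_j(\theta)-e_{j+1}(\theta)=\sin^2\frac\theta2\,\cot\frac{j\theta}2\,\cot\frac{(j+1)\theta}2\ge0,$$

with equality when $(j+1)\theta=\pi$. This proves (5.4).

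For the equality statement, consider two paths of laws on $\{1,\dots,k\}$ for each $k\ge2$.

(a) Fix $\theta=\pi/k$, put $z_i=-\cos(i\theta+\omega)/\cos\omega$, and let $\omega$ decrease from $\theta/2$ to $0$.

(b) Use (5.6) with $j=k$, and let $\theta$ decrease from $\pi/k$ to $\pi/(k+1)$.

On both paths $z_0,\dots,z_k$ is nondecreasing from $-1$ to $1$ and satisfies (5.5). Hence $J=e_k(\theta)=e(\theta)$.

Path (a) starts at the law (5.6) with $j=k-1$ and $\theta=\pi/k$, and it ends where (b) starts. So the paths for $k=2,3,\dots$ join into a continuous path beginning at a point mass. At the end of (a),

$$\Delta(N)=\tfrac12\sum_{i=1}^{k-1}\sin^2(i\pi/k)=k/4.$$

The remaining claims follow from the intermediate value theorem. □

**Proof of Theorem 2.1 (i).** Put $s=2d$. Lemma 5.1 gives

$$\varphi(t)\ge(d-t/2)_+=d(1-t/s)_+.\tag{5.7}$$

For $0<t<s$, write $z=1-t/s$. By Fubini's theorem and (5.7),

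$$\lambda(t)=t\int_t^\infty\frac{\varphi(y)}{y^2}\,dy\ge\frac t2\int_t^s\frac{s-y}{y^2}\,dy=\frac s2\{z+(1-z)\log(1-z)\}.$$

The expression in braces equals $\sum_{m\ge2}z^m/(m(m-1))$, which is at least $z^2/2+z^3/6\ge2z^3/3$. Hence $\lambda(t)\ge\frac s3(1-t/s)_+^3$ for all $t>0$. Now (5.1) and Lemma 5.2 give

$$KM\ge d\cdot\frac{\pi^2}{32}\,s=\frac{\pi^2}{16}\,d^2.\qquad\square$$

**Proof of Theorem 2.1 (ii).** With the notation of Lemma 5.3, put $K_0=E\varphi_0(B)$ and $M_0=E[B+\lambda_0(B)]$. Lemma 5.2 with $s=3d$ gives $K_0M_0\ge3\pi^2d^2/32$.

The distribution function of $B$ is continuous and concave. Its law is therefore a mixture of uniform laws on intervals $[0,w]$, by Khinchin's representation [2]. Lemma 5.3 yields

$$K\ge K_0,\qquad K+M\ge K_0+M_0.$$

Since $M\ge d\ge K_0$,

$$KM-K_0M_0=(K-K_0)M+K_0(M-M_0)\ge(K-K_0)(M-K_0)\ge0.\qquad\square$$

**Proof of Theorem 2.1 (iii).** Log-concavity is preserved by convolution and by taking tail integrals [2]. Thus $S(t)=P(B>t)$ is log-concave on $[0,\infty)$ with $S(0)=1$, and so $S(t+y)\le S(t)S(y)$. Integrating over $y\ge0$ gives

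$$E(B-t)_+\le EB\cdot P(B>t).\tag{5.8}$$

Equivalently, $EB\cdot P(B\le t)\le E\min(B,t)$. Hence $EB\cdot K\le E[A\min(A,B)]$.

Nonnegative nondecreasing functions $f_1,f_2$ of independent variables satisfy $Ef_1\,Ef_2\le E(f_1f_2)$; see [3]. Therefore

$$EB\cdot KM\le E[A\min(A,B)\max(A,B)]=EA^2\cdot EB.$$

This proves $R\le EA^2/d^2=2\operatorname{var}(X)/\Delta(X)^2$.

If $X$ is log-concave, (5.8) also holds for $A$. Integrating it over $t$ gives $EA^2\le2d^2$, and so $R\le2$. This last step is the known inequality $\operatorname{var}(X)\le\Delta(X)^2$; see [11]. □

**Proof of Theorem 2.2.** Rescale so that $d=1/2$ and $EB=1/(2r)$. By (5.7), $\gamma(X,Y)\ge E(1-B)_+$. For $\omega\in[0,1]$ put $N_\omega=\lfloor\varepsilon+\omega\rfloor$. Then

$$\int_0^1Q(N_\omega)\,d\omega=E(1-B)_+,\qquad\int_0^1\Delta(N_\omega)\,d\omega=EB.$$

Integrating (5.4) over $\omega$ and taking the supremum over $\theta$ gives $\gamma(X,Y)\ge\Psi(r)$.

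For the converse, take the extremal $N$ of Lemma 5.4 with $D=1/(2r)$. Then $Q(N)=\Psi(r)$, and the special cases in that lemma give the stated values of $\Psi$. For $0<\eta<1/4$, let $\xi$ be Bernoulli$(1/2)$, let $\zeta$ be Bernoulli$(\eta)$, and let $U_1,U_2$ be uniform on $[0,1]$. Take these variables independent of each other and of $N$, and set

$$\varepsilon=N+\eta U_2,\qquad X=(1-3\eta)\xi+\eta U_1+t\zeta.$$

At $t=0$ we have $\Delta(X)<1/2\le r\Delta(\varepsilon)$. As $\Delta(X)$ is continuous and unbounded in $t$, we can choose $t>0$ with $d=\Delta(X)=r\Delta(\varepsilon)$. Then $d\to1/2$ as $\eta\to0$.

On the event $\{\zeta=\zeta'=0,\ \xi\ne\xi',\ N\ne N'\}$ we have $1-4\eta\le A\le1-2\eta<B$. Hence

$$1-\gamma(X,Y)=\frac{E[A\,I(A\le B)]}d\ge\frac{(1-4\eta)(1-\eta)^2(1-Q(N))}{2d}\longrightarrow1-\Psi(r).\qquad\square$$

**Proof of Theorem 2.1 (iv).** Since $M\le d+EB$, we have $R\le(1+1/r)|\gamma(X,Y)|$. Theorem 2.2 with $r=2/k$ gives

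$$\inf R\le\frac{1+r}{r^2}\sin^2\frac{\pi r}4\longrightarrow\frac{\pi^2}{16}\qquad(k\to\infty).$$

The other claims follow from (4.1). A uniform predictor and a cosine error are both log-concave and give the limit $3\pi^2/32$. An exponential error gives the limit $2\operatorname{var}(X)/\Delta(X)^2$, which is $2$ for an exponential predictor.

Finally, take a normal error and a Student $t_\nu$ predictor. As $\nu\downarrow2$, $\operatorname{var}(X)\to\infty$ while $\Delta(X)$ stays bounded, so the limit (4.1) tends to infinity. □

**Proof of Theorem 3.1.** Let $(Z,T)$ be $(X_j,Y)$ or, under (C3), $(Y,X_j)$. Normalize so that $\Delta(Z)=1$. Then $\widetilde\gamma(Z,T)=S_1/S_2$, where $S_1,S_2$ are U-statistics of order two with means $\gamma(Z,T)$ and $1$. Their kernels are bounded in absolute value by $|Z-Z'|$.

Each $S_i$ is an average of means of $\lfloor n/2\rfloor$ independent copies of its kernel [8]. By Jensen's inequality, its moment generating function is at most that of one such mean. Bernstein's inequality for sub-exponential variables therefore gives

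$$P(|S_i-ES_i|>\eta/2)\le2\exp(-cn\eta^2),\qquad i=1,2,$$

with $c$ depending only on $L$. Since $|\widetilde\gamma|\le1$ and $\widetilde\gamma-\gamma=(S_1-\gamma)+\widetilde\gamma(1-S_2)$,

$$P(|\widetilde\gamma(Z,T)-\gamma(Z,T)|>\eta)\le4\exp(-cn\eta^2).$$

For (i), a union bound shows that all $2p$ estimates are within $\eta$ of their targets with the stated probability. If $b_j=0$, both population correlations vanish. Otherwise Theorem 2.1 applies. In either case, $j\in\widetilde{\mathcal U}(a)$ implies

$$|\widetilde\gamma(X_j,Y)|\ge\frac{\pi^2}{16}(a-\eta)-\eta\ge\frac{\pi^2}{16}a-2\eta.$$

The other inclusions follow in the same way from Theorem 2.1 (ii) and (iii).

For (ii), only the $p$ estimates $\widetilde\gamma(X_j,Y)$ are needed. If $r_j\ge r$, then Theorem 2.2 gives

$$|\gamma(X_j,Y)|=|\gamma(X_j,h(Y))|\ge\Psi(r_j)\ge\Psi(r),$$

and a union bound completes the proof. □
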